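\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{maintheorem}{Theorem}

\renewcommand{\P}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\CondP}[2]{\mathbb{P}\left[#1\,\middle\vert\,#2\right]}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\CondE}[2]{\mathbb{E}\left[#1\,\middle\vert\,#2\right]}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dist}{\Delta}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{A Short Proof of Strategic Learning on Egalitarian Networks with Non-atomic Beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents in a social network receive conditionally i.i.d.\ signals about a uniformly distributed binary state, and then guess the state repeatedly while watching their neighbors' guesses. Mossel, Sly and Tamuz proved that if private beliefs are non-atomic and payoffs are discounted, then in every equilibrium on a connected egalitarian network all agents learn the state: almost surely if the network is infinite, and with high probability if it is large.

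We give a short, self-contained proof based on the second moment of beliefs. It needs no topology on graphs or strategies, and it treats finite and infinite networks together. It also shows that the uniform bound on degrees, one of the two conditions of egalitarianism, can be replaced by finite degrees and a large radius.
\end{abstract}

\section{Introduction}

Suppose that the members of a society must decide, day after day, which of two alternatives is the better one. Each starts with a noisy private signal, and afterwards sees only the choices of her neighbors. Since she cares about the future, she may choose against her own opinion in order to make her neighbors reveal more. Does such a society end up choosing correctly?

Mossel, Sly and Tamuz~\cite{MST15} showed that it does if the network is {\em $(d,L)$-egalitarian}. This means that out-degrees are at most $d$, and that the network is {\em $L$-locally-connected}: each edge can be reversed by a path of length at most $L$. Their model has two equally likely states, conditionally i.i.d.\ signals with non-atomic private beliefs, and a fixed discount factor. Their theorem (Theorem~\ref{thm:main} below) states that in every Nash equilibrium on a connected $(d,L)$-egalitarian network, all agents learn the state with a probability that tends to one with the number of agents, and that equals one if there are infinitely many.

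The original proof builds a compact space of rooted graphs carrying strategy profiles. It shows that equilibria form a closed subset, on which the probability of learning is lower semi-continuous, and it imports an agreement theorem from~\cite{RSV09}. An induction over limits of equilibria then produces an agent who holds many approximately independent estimators of the state. Finite networks are reduced to infinite ones.

We replace this construction by a second moment computation. Equilibrium is used once, to bound the total loss from non-myopic play. Together with two consequences of Bayes' law, this bound gives agreement in a few lines. We then look at networks in which beliefs are as poor as possible, and average the beliefs of distant agents. One compactness step remains, and it concerns only the joint law of the actions and beliefs of finitely many agents. The outside results that we use are martingale convergence and two textbook facts about weak convergence.

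The argument proves more than the original theorem. The bound $d$ serves only to ensure that a network with many agents has a large radius. Thus, in the same model, learning occurs almost surely on every infinite, connected, $L$-locally-connected network whose out-degrees are finite, even if they are unbounded (Theorem~\ref{thm:radius}).

Section~\ref{sec:example} explains the idea in a symmetric case, and Section~\ref{sec:model} defines the model. Section~\ref{sec:agreement} derives agreement from three properties of equilibrium play, which are verified in the appendix. Section~\ref{sec:limits} shows that these properties pass to limits. Section~\ref{sec:learning} proves the learning theorems, and Section~\ref{sec:conclusion} concludes.

\subsection{Related literature}

The closest works are~\cite{MST15} and its predecessor on myopic agents~\cite{MST14}. From them we take the plan of setting agreement against the conditional independence of distant agents. We also take their treatment of indifference, which splits the log-likelihood ratio into a private and a social part, and uses the fact that there are only countably many convergent action sequences. The idea of examining a worst network appears in their work on the myopic case~\cite{MST11,MST14}, where the probability of learning is minimized. We minimize a different quantity, the largest second moment of a belief in a ball. This choice is what removes the need for approximately independent estimators.

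Agreement by imitation goes back to Bala and Goyal~\cite{BG98} and to Gale and Kariv~\cite{GK03}. Rosenberg, Solan and Vieille~\cite{RSV09} extend it to strategic agents, whose actions they show to be myopically optimal in the limit. Our bound on the total loss is a quantitative form of that fact, obtained from the familiar deviation of playing one's current best guess forever.

Mossel, Sly and Tamuz~\cite{MST11} bound the error of conditionally uncorrelated agents who agree on {\em beliefs}. Agreement on {\em actions} suffices for learning when signals are unbounded, but not in general~\cite{MST11,MMST20}. The second moment of a belief is a standard measure of progress; Aaronson~\cite{Aar05}, for example, uses it to bound the time to approximate agreement. Finally, recording conditional expectations as extra coordinates before taking a weak limit is the device behind Aldous's extended weak convergence~\cite{Ald81}.

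\section{An illustrative example}
\label{sec:example}

This section is informal, and the proofs do not rely on it. Let the network be the infinite line, and suppose that the equilibrium is invariant under translations. Let the state $S$ take the values $\pm1$, and let $X^i_t$ be agent $i$'s expectation of $S$ at time $t$. The second moment $v_t=\E{(X^i_t)^2}$ does not depend on $i$, and increases to a limit $v$. The agents come to know $S$ precisely when $v=1$.

Agreement says that all the limiting beliefs $X^i_\infty$ have the same sign $C$. Each agent eventually knows $C$, and so for large $t$
\[
 0<\E{CS}=\E{CX^i_\infty}\approx\E{CX^i_t}.
\]
Now average the right-hand side over many agents who are more than $2t$ apart. Given $S$, their beliefs at time $t$ are independent, and each has mean $v_tS$. The average belief is therefore close to $v_tS$, and we get $\E{CS}\approx v_t\E{CS}$. Hence $v=1$.

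\subsection{General networks}

Symmetry gave us a single time $t$ at which many distant agents had almost finished learning. In general we obtain such agents by an extremal choice. Let $q_t$ be the largest level that is guaranteed, in every network of radius at least $t$, to be reached at time $t$ by the second moment of some belief in each ball of radius $t$. These numbers increase to a limit $q$.

There are then networks with a huge ball in which no second moment rises much above $q$ for a very long time. That ball still contains many distant agents who reach $q_t$ by time $t$. When $q_t$ is close to $q$ their beliefs have little room left to move, and the computation above gives $q=1$.

\section{Model}
\label{sec:model}

The model is that of~\cite{MST15}, with states and actions labeled $\pm1$ instead of $0$ and $1$.

\subsection{Informational structure}

The set of agents $V$ is finite or countably infinite. The {\em state} $S$ is uniform on $\{-1,1\}$. Given $S$, the {\em private signals} $W_i$ are i.i.d.\ with law $\mu_S$, where $\mu_{-1}$ and $\mu_1$ are mutually absolutely continuous. The {\em private belief} of agent $i$ and its log-odds are
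\[
 I_i=\CondP{S=1}{W_i},\qquad Z_i=\log\frac{I_i}{1-I_i}.
\]
We assume throughout that the law of $I_i$ has no atoms. For $\delta\in(0,1)$ let
\[
 \omega(\delta)=\sup_{s=\pm1,\;y\in\mathbb{R}}
 \CondP{\left|\tanh\frac{Z_i+y}{2}\right|<\delta}{S=s}.
\]
This event confines $Z_i$ to an interval of length $4\operatorname{artanh}\delta$. In each state the distribution function of $Z_i$ is continuous, and hence uniformly continuous. Therefore $\omega(\delta)\to0$ as $\delta\to0$.

\subsection{The social network}

A {\em network} is a directed graph $G=(V,E)$ in which each set $N(i)=\{j:(i,j)\in E\}$ is finite and contains $i$. Agent $i$ observes the members of $N(i)$. Write $\dist(i,j)$ for the length of a shortest directed path from $i$ to $j$, and let $B_r(i)=\{j:\dist(i,j)\le r\}$. The network is {\em connected} if $\dist(i,j)<\infty$ for all $i,j$. Its {\em radius} is $\inf_i\sup_j\dist(i,j)$.

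A network is {\em $L$-locally-connected} if $\dist(j,i)\le L$ for every edge $(i,j)$, in which case $\dist(j,i)\le L\,\dist(i,j)$ for all $i,j$. It is {\em $(d,L)$-egalitarian} if, in addition, $|N(i)|\le d$ for all $i$.

\subsection{The game and its equilibria}

At each time $t=0,1,2,\ldots$ agent $i$ takes an action $A^i_t\in\{-1,1\}$, having seen the history
\[
 H^i_t=\left(A^j_u: j\in N(i),\ u<t\right).
\]
A pure strategy gives $A^i_t$, for each $t$, as a Borel function of $I_i$ and $H^i_t$. A strategy $Q^i$ is a random pure strategy, drawn independently of the state, the signals and the other agents' draws. For a discount factor $\lambda\in(0,1)$, the utility of $i$ is
\[
 (1-\lambda)\sum_{t\ge0}\lambda^t\,\P{A^i_t=S}.
\]
An {\em equilibrium} is a strategy profile in which no agent gains by changing her own strategy. Agent $i$ {\em learns} $S$ if $A^i_t=S$ for all large $t$.

Call $\theta_i=(I_i,Q^i)$ the {\em type} of $i$, and define her {\em belief} at time $t$ by
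\[
 X^i_t=\CondE{S}{\theta_i,H^i_t}.
\]
The types are independent given $S$. By induction on $t$, the history $H^i_t$, and with it $A^i_t$ and $X^i_t$, is a function of the types in $B_t(i)$. Hence {\em agents whose balls of radius $t$ are pairwise disjoint have beliefs at time $t$ that are independent given $S$.}

\section{Agreement}
\label{sec:agreement}

We isolate three properties of the joint law of the state, the actions and the beliefs. They make no reference to strategies.

\begin{definition}
A {\em process} on a network consists of a uniform $S\in\{-1,1\}$ and of random variables $A^i_t\in\{-1,1\}$ and $X^i_t\in[-1,1]$, for $i\in V$ and $t\ge0$. Define $H^i_t$ as above, and let $\cG^i_t=\sigma(X^i_0,\ldots,X^i_t,H^i_t)$. The process is {\em admissible} if the following hold for every agent $i$.
\begin{enumerate}
\item[\rm(a)] $X^i_t=\CondE{S}{\cG^i_t}$ for all $t$.
\item[\rm(b)] $\sum_{t\ge0}\E{|X^i_t|-A^i_tX^i_t}\le\lambda/(1-\lambda)^2$.
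\item[\rm(c)] For all $t$, all $a\in\{-1,1\}^t$ and all $\delta\in(0,1)$,
\[
 \P{(A^i_0,\ldots,A^i_{t-1})=a,\ |X^i_t|<\delta}\le\omega(\delta).
\]
\end{enumerate}
\end{definition}

In words, beliefs are Bayesian, the total loss from acting against one's belief is bounded, and near indifference is unlikely along any fixed sequence of one's own actions. The next lemma is proved in Appendix~\ref{app:admissible}, using Bayes' law and a single deviation.

\begin{lemma}
\label{lem:admissible}
In any equilibrium, the state, the actions and the beliefs form an admissible process.
\end{lemma}

Consider any admissible process, and let $\cG^i_\infty=\sigma(\bigcup_t\cG^i_t)$. By (a) and L\'evy's martingale convergence theorem, $X^i_t$ converges almost surely and in $L^2$ to $X^i_\infty=\CondE{S}{\cG^i_\infty}$. The second moments
\[
 v^i_t=\E{(X^i_t)^2}
\]
are nondecreasing in $t$, and tend to $v^i_\infty=\E{(X^i_\infty)^2}$. Let $C_i=\lim_tA^i_t$ when this limit exists, and let $C_i=0$ otherwise. We use the convention $\sgn0=0$.

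\begin{theorem}
\label{thm:agreement}
For an admissible process on a connected network there is a random variable $C$ such that, almost surely, $C_i=\sgn X^i_\infty=C$ for all $i$. Moreover, for all $i$ and $t$,
\begin{equation}
\label{eq:consensus}
 \E{CS}=\E{CX^i_\infty}\ge v^i_t.
\end{equation}
\end{theorem}

\begin{proof}
We first show that $C_i=\sgn X^i_\infty$. By (b), the nonnegative terms $|X^i_t|-A^i_tX^i_t$ are almost surely summable, and so tend to zero. Hence $A^i_t\to\sgn X^i_\infty$ almost surely on the event $X^i_\infty\ne0$.

Next, fix an infinite sequence of actions. If $i$ plays this sequence and $X^i_\infty=0$, then for each $\delta$ the corresponding event in (c) occurs for all large $t$. By Fatou's lemma this has probability at most $\omega(\delta)$ for every $\delta$, and hence probability zero. Only countably many action sequences converge, so $C_i=0$ almost surely on the event $X^i_\infty=0$.

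Now let $j\in N(i)$. Then $C_j$ is measurable with respect to both $\cG^j_\infty$ and $\cG^i_\infty$, and so
\[
 \E{|X^j_\infty|}=\E{C_jX^j_\infty}=\E{C_jS}=\E{C_jX^i_\infty}\le\E{|X^i_\infty|}.
\]
Every edge lies on a directed cycle, so equality holds. Thus $C_jX^i_\infty=|X^i_\infty|$ almost surely, which means that $C_j=C_i$ whenever $C_i\ne0$. By connectedness, if some $C_i$ is nonzero then all the others equal it. Otherwise they are all zero.

Finally, $\E{CS}=\E{CX^i_\infty}=\E{|X^i_\infty|}\ge v^i_\infty\ge v^i_t$.
\end{proof}

\section{Limits of admissible processes}
\label{sec:limits}

We use two standard facts~\cite{Bil99}. Every sequence of probability measures on a compact metric space has a weakly convergent subsequence. And if $\nu_n\to\nu$ weakly, then $\nu(O)\le\liminf_n\nu_n(O)$ for every open set $O$.

\begin{lemma}
\label{lem:limit}
The restriction of an admissible process to an induced subnetwork is admissible. Every sequence of admissible processes on a fixed finite network has a subsequence that converges in law to an admissible process.
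\end{lemma}

\begin{proof}
Restriction does not affect (b) or (c). It shrinks $\cG^i_t$ but keeps $X^i_t$ measurable, so (a) holds by the tower property.

A process takes values in the compact metrizable product space $\{-1,1\}\times(\{-1,1\}\times[-1,1])^{V\times\{0,1,\ldots\}}$, so some subsequence converges in law. The state remains uniform. Property (a) is equivalent to
\[
 \E{(S-X^i_t)\,f(X^i_0,\ldots,X^i_t,H^i_t)}=0
 \quad\text{for all continuous }f,
\]
and each partial sum in (b) is the expectation of a continuous function. Hence both properties pass to the limit. So does (c), because the event in it is open.
\end{proof}

The limit need not come from an equilibrium of any game. Admissibility is all that Theorem~\ref{thm:agreement} requires.

\section{Learning}
\label{sec:learning}

\subsection{Learning on networks of large radius}

The following lemma is the computation of Section~\ref{sec:example}.

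\begin{lemma}
\label{lem:moment}
Consider an admissible process on a connected network, a time $t$, and numbers $0\le p\le q\le1$. Let $J$ be a set of $k\ge1$ agents whose beliefs at time $t$ are independent given $S$, and suppose that $p\le v^i_t\le v^i_\infty\le q$ for all $i\in J$. Then
\[
 p(1-q)\le\sqrt{q-p}+\frac1{\sqrt k}.
\]
\end{lemma}

\begin{proof}
By (a), $\E{X^i_t}=0$ and $\E{SX^i_t}=v^i_t$. Since $S$ is uniform on $\{-1,1\}$, this says that $\CondE{X^i_t}{S}=v^i_tS$. For $i\in J$ write
\[
 X^i_\infty=v^i_tS+(X^i_t-v^i_tS)+(X^i_\infty-X^i_t).
\]
The middle terms of different agents are orthogonal, by conditional independence, and each has second moment $v^i_t-(v^i_t)^2\le1$. Their average over $J$ therefore has $L^2$ norm at most $1/\sqrt k$. The last term is a martingale increment, with second moment $v^i_\infty-v^i_t\le q-p$.

Let $m=\E{CS}$, so that $m\ge p$ by~\eqref{eq:consensus}. Multiply the decomposition by $C$, average over $J$, and take expectations. By~\eqref{eq:consensus} the left-hand side becomes $m$. Since $|C|\le1$, we get
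\[
 m\le qm+\frac1{\sqrt k}+\sqrt{q-p}.
\]
The lemma follows, as $p(1-q)\le m(1-q)$.
\end{proof}

\begin{theorem}
\label{thm:radius}
Fix signal distributions with non-atomic private beliefs, a discount factor $\lambda\in(0,1)$ and a positive integer $L$. There is a sequence $q_n\to1$ such that
\[
 \P{\text{all agents learn }S}\ge q_n
\]
in every equilibrium on every connected, $L$-locally-connected network with finite out-degrees and radius at least $n$.
\end{theorem}

\begin{proof}
Define
\[
 q_n=\inf\ \max_{j\in B_n(i)}v^j_n,
\]
where the infimum runs over all networks as in the statement, all their equilibria and all their agents $i$. An empty infimum is taken to be $1$. Each such equilibrium has an agent $j$ with $v^j_n\ge q_n$, and so by Theorem~\ref{thm:agreement}
\[
 \P{\text{all agents learn }S}=\P{C=S}\ge\E{CS}\ge q_n.
\]

As $n$ grows the class of networks shrinks, while the balls and the second moments grow. Hence $q_n$ increases to a limit $q\le1$, and $q\ge q_0\ge\E{(2I_i-1)^2}>0$. Suppose, for a contradiction, that $q<1$. Then for each $n\ge1$ we can choose a network $G_n$ of radius at least $n$ as in the statement, an equilibrium on it and an agent $o_n$ such that
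\begin{equation}
\label{eq:worst}
 v^j_u\le q+1/n\qquad\text{for all }j\in B_n(o_n)\text{ and all }u\le n.
\end{equation}

{\em Choosing distant agents.} Fix positive integers $t$ and $k$. Let $M=2t(L+1)+1$ and $R=kM+t$, and consider $n\ge R$. Since $G_n$ is connected and has radius at least $n$, it has agents $w_1,\ldots,w_k$ with $\dist(o_n,w_\ell)=\ell M$. By the triangle inequality and local connectedness, every $j\in B_{2t}(w_\ell)$ satisfies
\[
 \ell M-2tL\le\dist(o_n,j)\le\ell M+2t.
\]
These ranges are disjoint for different $\ell$, and hence so are the balls $B_{2t}(w_\ell)$. By the definition of $q_t$ there are agents $i_\ell\in B_t(w_\ell)$ with $v^{i_\ell}_t\ge q_t$. Their balls $B_t(i_\ell)\subseteq B_{2t}(w_\ell)$ are disjoint, so their beliefs at time $t$ are independent given $S$.

{\em Passing to the limit.} Join $o_n$ to each $i_\ell$ by a path of length at most $R$, and join $i_\ell$ back to $o_n$ by a path of length at most $LR$. The agents on these paths induce a connected subnetwork with at most $k(L+1)R$ agents. This bound does not depend on $n$. Along a subsequence, and after relabeling, the subnetwork and its marked agents $i_1,\ldots,i_k$ are therefore always the same. By Lemmas~\ref{lem:admissible} and~\ref{lem:limit}, the equilibrium processes restricted to it converge in law, along a further subsequence, to an admissible process.

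Second moments converge, so in the limit $v^{i_\ell}_t\ge q_t$. Likewise~\eqref{eq:worst} gives $v^{i_\ell}_u\le q$ for every $u$, and hence $v^{i_\ell}_\infty\le q$. The laws conditioned on each value of $S$ also converge, and a weak limit of product measures is a product measure. Thus the beliefs $X^{i_\ell}_t$ remain independent given $S$. Lemma~\ref{lem:moment} now yields
\[
 q_t(1-q)\le\sqrt{q-q_t}+\frac1{\sqrt k}.
\]
This holds for all $t$ and $k$. Letting both tend to infinity gives $q(1-q)\le0$, which contradicts $0<q<1$.
\end{proof}

\subsection{Learning on egalitarian networks and the proof of Theorem~\ref{thm:main}}

\begin{maintheorem}[Mossel, Sly and Tamuz~\cite{MST15}]
\label{thm:main}
Let signal distributions with non-atomic private beliefs, a discount factor $\lambda\in(0,1)$ and positive integers $d$ and $L$ be given.
\begin{enumerate}
\item In every equilibrium on a countably infinite, connected, $(d,L)$-egalitarian network, all agents learn $S$ almost surely.
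\item For each $\eps>0$ there is an $n$ such that, in every equilibrium on a connected, $(d,L)$-egalitarian network with at least $n$ agents, the probability that all agents learn $S$ is at least $1-\eps$.
\end{enumerate}
\end{maintheorem}

\begin{proof}
A ball of radius $r$ contains at most $d^r$ agents, so a network with more than $d^r$ agents has radius greater than $r$. For the second part, take $r$ with $q_r\ge1-\eps$ in Theorem~\ref{thm:radius}, and let $n=d^r+1$. An infinite network satisfies the resulting bound for every $\eps$, which gives the first part.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

\subsection{Summary}

Each hypothesis has a specific role in the proof. Equilibrium and discounting give property (b), and non-atomic beliefs make the bound in (c) vanish with $\delta$. Together they give agreement. Local connectedness makes distant agents conditionally independent, and places them in a connected subnetwork of bounded size. The degree bound converts many agents into a large radius. Some such condition is needed: the ``mad king'' networks of~\cite{MST15} are undirected and arbitrarily large, have bounded radius, and admit equilibria in which the probability of learning stays away from one.

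\subsection{Extensions and open problems}

Properties (a) and (c) hold for every strategy profile, and the value of the constant in (b) plays no role. The proof of Theorem~\ref{thm:radius} therefore applies to any class of profiles in which the sums in (b) are uniformly bounded. This includes myopic play, and equilibria in which the agents have different discount factors, all at most a fixed $\lambda<1$.

Like the original proof, ours gives no rate at which the probability of learning tends to one. It would be interesting to obtain one from a finite-time version of Theorem~\ref{thm:agreement}.

\begin{thebibliography}{10}

\bibitem{Aar05}
S.~Aaronson.
\newblock The complexity of agreement.
\newblock In {\em Proceedings of the 37th ACM Symposium on Theory of Computing}, pages 634--643, 2005.

\bibitem{Ald81}
D.~Aldous.
\newblock Weak convergence and the general theory of processes.
\newblock Unpublished manuscript, 1981.

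\bibitem{BG98}
V.~Bala and S.~Goyal.
\newblock Learning from neighbours.
\newblock {\em Review of Economic Studies}, 65(3):595--621, 1998.

\bibitem{Bil99}
P.~Billingsley.
\newblock {\em Convergence of Probability Measures}.
\newblock Wiley, second edition, 1999.

\bibitem{GK03}
D.~Gale and S.~Kariv.
\newblock Bayesian learning in social networks.
\newblock {\em Games and Economic Behavior}, 45(2):329--346, 2003.

\bibitem{MMST20}
E.~Mossel, M.~Mueller-Frank, A.~Sly, and O.~Tamuz.
\newblock Social learning equilibria.
\newblock {\em Econometrica}, 88(3):1235--1267, 2020.

\bibitem{MST11}
E.~Mossel, A.~Sly, and O.~Tamuz.
\newblock From agreement to asymptotic learning.
\newblock arXiv:1105.4765, 2011.

\bibitem{MST14}
E.~Mossel, A.~Sly, and O.~Tamuz.
\newblock Asymptotic learning on Bayesian social networks.
\newblock {\em Probability Theory and Related Fields}, 158:127--157, 2014.

\bibitem{MST15}
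E.~Mossel, A.~Sly, and O.~Tamuz.
\newblock Strategic learning and the topology of social networks.
\newblock {\em Econometrica}, 83(5):1755--1794, 2015. arXiv:1209.5527.

\bibitem{RSV09}
D.~Rosenberg, E.~Solan, and N.~Vieille.
\newblock Informational externalities and emergence of consensus.
\newblock {\em Games and Economic Behavior}, 66(2):979--994, 2009.

\end{thebibliography}

\appendix

\section{Equilibrium play is admissible}
\label{app:admissible}

\begin{proof}[Proof of Lemma~\ref{lem:admissible}]
Fix an agent $i$.

{\em Property (a).} This is the tower property, since $X^i_t$ is $\cG^i_t$-measurable and $\cG^i_t\subseteq\sigma(\theta_i,H^i_t)$.

{\em Property (c).} Fix $t$ and $a\in\{-1,1\}^t$. Let $H^a$ be the history that $i$ would have seen at time $t$ had she played $a$ unconditionally, with everyone else following their strategies. It is a function of the types of finitely many other agents. Let $h$ be a history in which $i$'s own actions are $a$, and let $D_h$ be the set of types of $i$ that respond to the first $u$ periods of $h$ with $a_u$, for every $u<t$. Then
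\begin{equation}
\label{eq:product}
 \{H^i_t=h\}=\{\theta_i\in D_h\}\cap\{H^a=h\}.
\end{equation}
Indeed, on either side of~\eqref{eq:product}, induction on the period shows that the actual and the modified play coincide before time $t$.

Given $S$, the type $\theta_i$ is independent of $H^a$, and the likelihood ratio of $\theta_i$ is $e^{Z_i}$. By~\eqref{eq:product} and Bayes' law, $i$'s posterior log-odds on the event $H^i_t=h$ are therefore $Z_i+y(h)$, where
\[
 y(h)=\log\frac{\CondP{H^a=h}{S=1}}{\CondP{H^a=h}{S=-1}}.
\]
By mutual absolute continuity, the numerator and the denominator vanish together. In that case $h$ has probability zero, and we set $y(h)=0$. Since $h$ determines $a$, this defines $y$ on all histories, and almost surely
\begin{equation}
\label{eq:belief}
 X^i_t=\tanh\frac{Z_i+y(H^i_t)}{2}.
\end{equation}
When $i$ plays $a$ we have $H^i_t=H^a$. The probability in (c) is thus at most
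\[
 \P{\left|\tanh\frac{Z_i+y(H^a)}{2}\right|<\delta}.
\]
Conditioning on $S$ and $H^a$ shows that this is at most $\omega(\delta)$.

{\em Property (b).} Let $m_t=\E{|X^i_t|}$ and $r_t=\E{|X^i_t|-A^i_tX^i_t}\ge0$. The sequence $m_t$ lies in $[0,1]$, and is nondecreasing by Jensen's inequality. Since $i$ knows her own action,
\[
 2\,\P{A^i_t=S}-1=\E{A^i_tS}=\E{A^i_tX^i_t}=m_t-r_t.
\]
Let $i$ deviate by following her strategy before time $t$, and from then on always playing the sign of $X^i_t$ (or $1$, if $X^i_t=0$). By~\eqref{eq:belief} this is a valid strategy. It leaves play before time $t$ unchanged, and it replaces $m_{t+k}-r_{t+k}$ by $m_t$ for every $k\ge0$. The deviation is not profitable, so
\[
 r_t\le\sum_{k\ge0}\lambda^kr_{t+k}\le\sum_{k\ge0}\lambda^k(m_{t+k}-m_t).
\]
For each $k$, the sum $\sum_t(m_{t+k}-m_t)$ telescopes and is at most $k$. Hence
\[
 \sum_{t\ge0}r_t\le\sum_{k\ge0}k\lambda^k=\frac{\lambda}{(1-\lambda)^2}.\qedhere
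\]
\end{proof}

\end{document}
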